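# The Contraction Constant of Permutational Rademacher Complexity

Claude

*Autonomous unpublished manuscript*

### Lipschitz Losses and Optimal Matchings

**Abstract.** Permutational Rademacher Complexity (PRC) measures a function class by the largest gap between its averages on two random halves of a sample. This paper asks whether PRC obeys the contraction inequality. It does not, and we determine by how much it fails. On $m$ points, composition with one 1-Lipschitz function can increase PRC by a factor $(1+o(1))\sqrt{2\log m}$, and by no more. For classes with values in $\mathbb R^2$ the optimal factor has order $\log m$, and in $\mathbb R^d$, $d\ge3$, it has order $m^{1/2-1/d}$. For scalar losses whose derivative has total variation $V$ the optimal order is $\sqrt{\log\min(V,m)}$, so convex and ramp losses cost only a universal constant. The main tool is a new chain rule for Lipschitz functions in a Hilbert ball. It also makes the Ajtai–Komlós–Tusnády matching bound uniform over an arbitrary class, which sharpens the known planar bounds of Chu and Raginsky and of Boedihardjo to the optimal order.

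**Keywords:** Transductive Learning, Permutational Rademacher Complexity, Contraction Inequality, Generic Chaining, Optimal Matching

## 1 Introduction

Rademacher complexities owe much of their usefulness to two inequalities. Symmetrization bounds a uniform deviation by the complexity of the loss class. Contraction [12] then removes the loss, leaving the complexity of the predictors.

In transductive learning, training and test sets arise from a random split of a fixed population. For this setting Tolstikhin, Zhivotovskiy and Blanchard [16] introduced PRC, in which independent signs are replaced by a random arrangement of equally many pluses and minuses. They showed that PRC satisfies symmetrization in both directions, with no additive terms and no boundedness assumption. It is natural to ask whether it satisfies contraction in the same clean form.

The obstacle is that PRC does not change when a separate constant is added to each function of the class. Different functions can thus be moved, for free, to different parts of the domain of the loss. A single loss can then act as the whole class of Lipschitz functions, and the supremum over that class is the cost of an optimal matching between the two halves of the sample.

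**Previous work.** El-Yaniv and Pechyony [8] proved contraction for their transductive complexity, whose weights are independent. Maurer [14] proved a dimension-free contraction inequality for vector-valued classes. For PRC, the comparison results of [16] give contraction only up to an additive term proportional to the range of the class. We have found no multiplicative result in the literature.

Compositions with a whole family of Lipschitz functions are treated by the chain rules of Maurer [13] and of Chu and Raginsky [7], the latter improving a bound of [10]. They also appear in work on Wasserstein distances between projections [2, 5]. For bounded classes, [7] obtains the optimal additive term in every dimension except $d=2$. There both [7] and [5] give $\log m/\sqrt m$, whereas the matching rate for a single map is $\sqrt{\log m/m}$ [1].

**Summary of our results.** Theorem 2 determines the contraction constant of PRC: asymptotically for $d=1$, and up to a factor depending on $d$ otherwise. Theorem 3 gives the optimal dependence on the regularity of a scalar loss.

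The sharp upper bounds rest on a new chain rule (Theorem 4). For Lipschitz functions in the unit ball of a reproducing kernel Hilbert space, it charges only the trace of the kernel matrix and requires no regularity of the feature map.

We then derive a computable transductive risk bound (Theorem 5). The Appendix closes the planar gap left in [5, 7]. Throughout we consider splits into equal halves.

## 2 Notations

Let $m\ge4$ be even and $\mathcal Z_m=\{z_1,\dots,z_m\}$. We write $\epsilon$ for a vector of independent Rademacher signs and $\eta$ for a uniformly random vector in $\{\pm1\}^m$ with zero sum. The set of 1-Lipschitz functions on Euclidean $\mathbb R^d$ is $\mathrm{Lip}$, and $\mathrm{Lip}_0$ consists of those vanishing at the origin. Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line and depend at most on $d$.

**Definition 1 (PRC and Rademacher complexity).** For a class $F$ of real functions,
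$$
\hat Q_m(F)=\frac2m\,\mathbb E\sup_{f\in F}\sum_{i=1}^m\eta_if(z_i),\qquad
\hat R_m(F)=\frac2m\,\mathbb E\sup_{f\in F}\sum_{i=1}^m\epsilon_if(z_i).
$$
For an $\mathbb R^d$-valued class, each quantity is the sum of its values on the $d$ coordinate classes.

For real classes, $\hat Q_m$ is the quantity $\hat Q_{m,m/2}$ of [16]. The known facts are collected in the following statement.

**Theorem 1 ([12, 14, 16]).** *For a real class $F$,*
$$
\hat Q_m(F)\le\Big(1+\frac{2}{\sqrt{2\pi m}-2}\Big)\hat R_m(F)\le2\hat R_m(F).\tag{1}
$$
*If its functions are bounded by $B$, then $|\hat Q_m(F)-\hat R_m(F)|\le2B/\sqrt m$. For $\phi\in\mathrm{Lip}$ one has $\hat R_m(\phi\circ F)\le\hat R_m(F)$ if $d=1$, and $\hat R_m(\phi\circ F)\le\sqrt2\,\hat R_m(F)$ for every $d$.*

Hence $\hat Q_m(\phi\circ F)\le\hat Q_m(F)+4B/\sqrt m$ for bounded real classes. To remove the additive term, some normalization is needed. Indeed, if $f$ is nonconstant and $|f|\le1$, then $F=\{f-1,f+1\}$ has zero PRC while $\{|f-1|,|f+1|\}$ does not. We require that the class contain a constant function, for instance zero.

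**Definition 2 (Contraction constant).** For $\phi:\mathbb R^d\to\mathbb R$, let $K_m(\phi)$ be the least $K$ such that
$$
\hat Q_m(\phi\circ F)\le K\,\hat Q_m(F)
$$
for all $\mathbb R^d$-valued classes $F$ containing a constant function. Put $K_{m,d}=\sup_{\phi\in\mathrm{Lip}}K_m(\phi)$.

## 3 Contraction and Comparison Results

We first show that, for PRC, one Lipschitz function is as costly as all of them together.

**Lemma 1.** *$K_{m,d}$ is the least $K$ such that $\hat Q_m(\mathrm{Lip}\circ F)\le K\hat Q_m(F)$ for all $\mathbb R^d$-valued $F$ containing a constant function.*

*Proof.* Any such $K$ is at least $K_{m,d}$. Conversely, take finitely many pairs $(\phi_l,f_l)\in\mathrm{Lip}_0\times F$, with some $f_l$ constant. Choose $\rho>0$ with $|f_l(z_i)|\le\rho$ for all $l,i$, and points $c_l\in\mathbb R^d$ at mutual distances at least $4\rho$. Define $\phi(c_l+x)=\phi_l(x)$ for $|x|\le\rho$. This function is 1-Lipschitz, so it extends to an element of $\mathrm{Lip}$.

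The class $F'=\{f_l+c_l\}$ satisfies $\hat Q_m(F')\le\hat Q_m(F)$ and $\phi\circ F'=\{\phi_l\circ f_l\}$ on $\mathcal Z_m$. Take the supremum over finite families of pairs. ∎

Our main result is the following.

**Theorem 2.** *For all even $m\ge4$,*
$$
\sqrt{2\log m}-C\le K_{m,1}\le\sqrt{2\log m}+C(\log m)^{1/3},
$$
$$
c\log m\le K_{m,2}\le C\log m,
$$
$$
c\,m^{1/2-1/d}\le K_{m,d}\le C\,m^{1/2-1/d}\qquad(d\ge3).
$$

*Proof.* See Sects. 5.3 and 5.4. ∎

For Rademacher complexity the corresponding constants never exceed $\sqrt2$. In the plane, one factor $\sqrt{\log m}$ comes from the matching problem, and a second comes from spreading the values over $\log m$ scales. For $d=1$, the order of the upper bound, though not its constant, could also be deduced from [5, Theorem 1.2] and the Bednorz–Latała theorem.

The losses used in practice behave much better than the worst case.

**Theorem 3.** *Let $V\ge2$, and let $\mathrm{Lip}(V)$ consist of the 1-Lipschitz functions on $\mathbb R$ whose derivative has a version of total variation at most $V$. Then*
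$$
c\sqrt{\log\min(V,m)}\le\sup_{\phi\in\mathrm{Lip}(V)}K_m(\phi)\le C\sqrt{\log\min(V,m)}.
$$

*Proof.* See Sect. 5.5. ∎

Convex and concave 1-Lipschitz functions belong to $\mathrm{Lip}(2)$, and so does the ramp loss. They all contract PRC up to a universal constant.

Finally we state the chain rule. For a bounded subset $S$ of a Euclidean space, put $b(S)=\mathbb E\sup_{v\in S}\langle\epsilon,v\rangle$, and let $g(S)$ be the same expression with standard Gaussian weights.

**Theorem 4.** *Let $T$ be a finite subset of a Euclidean space, and let $\Phi$ be a subset of the unit ball of a Hilbert space $H$. For $t\in T$ let $\Lambda_t:H\to\mathbb R^m$ be a linear map with Hilbert–Schmidt norm at most $A$. Suppose that*
$$
\|\Lambda_s\phi-\Lambda_t\phi\|\le\|s-t\|\qquad(s,t\in T,\ \phi\in\Phi).
$$
*Then, with a universal constant $C$,*
$$
b\big(\{\Lambda_t\phi:\ t\in T,\ \phi\in\Phi\}\big)\le C\big(g(T)+A\big).
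$$

*Proof.* See Sect. 5.2. ∎

If $H$ has kernel $k$ and $\Lambda_t\phi=(\phi(t_i))_{i\le m}$, one can take $A^2=\max_t\sum_ik(t_i,t_i)$. In the kernel applications of [7, 13], the bound involves the Lipschitz constant of the feature map. Here only the members of $\Phi$ need be Lipschitz. This matters because, in our applications, the Lipschitz constant of the feature map is a power of $m$ or infinite.

## 4 Transductive Risk Bounds

Fix a population $\mathcal Z_N$ with $N=2m$. The training set $\mathcal Z_m$ is a uniformly random half of it, and the test set $\mathcal Z_u$ is the other half. Write $\mathrm{err}_m(\phi,f)$ and $\mathrm{err}_u(\phi,f)$ for the averages of $\phi\circ f$ on these sets.

**Theorem 5.** *Let $F$ be an $\mathbb R^d$-valued class containing a constant function, and let $L>0$. With probability at least $1-\delta$, all $f\in F$ and all $L$-Lipschitz $\phi:\mathbb R^d\to[0,1]$ satisfy*
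$$
\mathrm{err}_u(\phi,f)\le\mathrm{err}_m(\phi,f)+LK_{m,d}\,\hat Q_m(F)+2\sqrt{\frac{2N\log(2/\delta)}{(N-1/2)^2}}.
$$
*If $\phi$ is fixed in advance, $K_{m,d}$ can be replaced by $K_m(\phi/L)$.*

*Proof.* By [16, Theorem 5], the inequality holds for any class of $[0,1]$-valued losses, with the PRC of that class on $\mathcal Z_m$ as the complexity term. Apply Lemma 1 or Definition 2. ∎

We make three comments.

1. For margins $f(x,y)=yh(x)$ and the ramp loss of width $\gamma$, the complexity term is at most $C\hat Q_m(F)/\gamma$. It is computed on the training set and still depends on the labels, whereas Rademacher signs would absorb them.

2. The expected uniform test–train deviation of a class is its PRC on the whole population. So $K_{N,d}$ is exactly the largest factor by which a 1-Lipschitz loss can increase this deviation. The lower bounds therefore concern the deviation itself, however it is estimated.

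3. The constants $C$ come from generic chaining and are not explicit. We do not determine the leading constant of $K_{m,d}$ for $d\ge2$.

## 5 Full Proofs

### 5.1 Preliminaries

For $S\subset\mathbb R^m$ put $q(S)=\mathbb E\sup_{v\in S}\langle\eta,v\rangle$. We identify an $\mathbb R^d$-valued class with the set $T\subset(\mathbb R^d)^m=\mathbb R^{dm}$ of its value vectors, and let $q(T)$ be the sum over its $d$ coordinate sets. We write $\phi\circ t=(\phi(t_i))_{i\le m}$. Adding a constant to $\phi$ does not affect $q$, so in $q$ we may interchange $\mathrm{Lip}$ and $\mathrm{Lip}_0$.

We use $b\le Cg$, the inequalities of Khinchin, Sudakov, Sudakov–Fernique and Dudley [12], and the following results.

* **(F1)** *Majorizing measures* [15]. A finite Euclidean set $T$ has subsets $T_n$ with $|T_n|\le2^{2^n}$ and $\sum_{n\ge0}2^{n/2}\mathrm{dist}(t,T_n)\le Cg(T)$ for all $t\in T$.
* **(F2)** *Bernoulli theorem* [3]. One has $T\subset S_1+S_2$, where $\sup_{s\in S_1}\|s\|_1\le Cb(T)$ and $g(S_2)\le Cb(T)$.
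* **(F3)** If $S_1,\dots,S_M$ lie in the centered Euclidean ball of radius $\rho$, then $b(\bigcup_l S_l)\le\max_lb(S_l)+C\rho\sqrt{\log M}$. This follows from concentration of convex Lipschitz functions [6].
* **(F4)** $\big|\mathbb E|\langle\epsilon,a\rangle|-\sqrt{2/\pi}\,\|a\|\big|\le\|a\|_\infty$. This follows from the $L^1$ Berry–Esseen bound [9].
* **(F5)** *Matching theorem* [1]. For independent uniform points $X_i,Y_i\in[0,1]^2$, $i\le n$, one has $\mathbb E\min_\pi\sum_i|X_i-Y_{\pi(i)}|\ge c\sqrt{n\log n}$. By Kantorovich duality and symmetrization, some $x\in([0,1]^2)^n$ therefore satisfies $b(\mathrm{Lip}_0\circ x)\ge c\sqrt{n\log n}$.

As in [7], we apply (F2) in the following form. If $T\subset D^m$ is finite and $D\subset\mathbb R^d$ is closed and convex, there is a map $t\mapsto t'\in D^m$, with image $T'$, such that
$$
\sum_i|t_i-t_i'|\le Cb(T),\qquad g(T')\le Cb(T).\tag{2}
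$$
To obtain it, project the $S_2$-component of $t$ onto $D^m$ point by point. Projection increases neither the distances to the $t_i$ nor, by Sudakov–Fernique, the Gaussian average. For $\phi\in\mathrm{Lip}$, passing from $t$ to $t'$ changes every signed sum of $\phi\circ t$ by at most $Cb(T)$.

We also use the coupling of [16, Lemma 4]. Let $\bar\epsilon$ be the mean of $\epsilon$. Flipping a uniformly chosen set of $m|\bar\epsilon|/2$ majority signs produces a vector distributed as $\eta$. In particular, $\mathbb E|\eta_i-\epsilon_i|=\mathbb E|\bar\epsilon|\le m^{-1/2}$. Write $v^\circ=v-\bar v\mathbf 1$ for the centering of $v$.

**Lemma 2.** *Let $S\subset\mathbb R^m$ be bounded, with $0\in S$.*

(a) *$b(S^\circ)\le2q(S)$.*

(b) *If $v=v^\circ$, then $\frac12\mathbb E|\langle\epsilon,v\rangle|\le q(\{0,v\})+\|v\|/\sqrt m$.*

(c) *If all $v\in S$ vanish on a fixed set $I$ of $m/2$ coordinates, then $b(S)\le6q(S)$.*

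*Proof.* Given $\epsilon$, the minority signs are unchanged and the majority signs are exchangeable. Since $\eta$ has zero sum,
$$
\mathbb E[\eta\mid\epsilon]=\frac{\epsilon^\circ}{1+|\bar\epsilon|}.
$$
Put $Y=\sup_{v\in S}\langle\epsilon,v^\circ\rangle\ge0$. Jensen's inequality gives $\mathbb E\big[Y/(1+|\bar\epsilon|)\big]\le q(S)$, which proves (a). It also gives $\mathbb EY\le q(S)+\mathbb E|\bar\epsilon|Y$, and (b) follows by Cauchy–Schwarz.

For (c), note that $\bar v\mathbf 1_I=-v^\circ\mathbf 1_I$. Hence $b(\{\bar v\mathbf 1\})\le2b(\{\bar v\mathbf 1_I\})\le2b(S^\circ)$, so $b(S)\le3b(S^\circ)$. Now apply (a). ∎

### 5.2 Proof of Theorem 4

We describe each vector $\Lambda_t\phi$ by successive approximations and bound the cost of the description. Centering each step at an element of minimal norm is an idea from Talagrand's ellipsoid theorem [15]; see also [11]. The additional difficulty here is that the ellipsoid depends on $t$, which is itself revealed only gradually.

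We may assume $A>0$. Passing to finite subsets and then to convex hulls, we may also assume that $\Phi$ is compact and convex. Put $r_k=2^{-k}A$ for $k\in\mathbb Z$, and take the sets $T_n$ from (F1).

**Step 1: the descriptions.** Let $k\ge1$, $w\in\mathbb R^m$, $s\in T$ and $a>0$. Consider the convex set
$$
\Phi_k(w,s)=\{\psi\in\Phi:\ \|\Lambda_s\psi-w\|\le10r_k\}.
$$
If it is nonempty, let $\chi$ be its element of minimal norm, and fix a $2r_k$-net $\mathcal N_k(w,s,a)\subset\mathbb R^m$ of least cardinality for
$$
\{\Lambda_s\psi:\ \psi\in\Phi,\ \|\psi-\chi\|^2\le a\}.
$$
Otherwise let $\mathcal N_k(w,s,a)$ be empty.

Put $v_0=0$. A *word* of length $k$ is a sequence of letters $(n_l,s_l,a_l,v_l)$, $1\le l\le k$, with
$$
n_l\ge0,\quad s_l\in T_{n_l},\quad a_l\in\{1,2^{-1},\dots,2^{-l}\},\quad v_l\in\mathcal N_l:=\mathcal N_l(v_{l-1},s_l,a_l).
$$
The cost of the $l$-th letter is
$$
\ell_l=1+\log\big(2^{n_l+1}\,2^{2^{n_l}}\,(l+1)\,|\mathcal N_l|\big).
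$$
The cost $L(\omega)$ of a word $\omega$ is the sum of the costs of its letters. Given the earlier letters, the numbers $e^{-\ell_l}$ sum to at most $e^{-1}$. Thus $\sum_\omega e^{-L(\omega)}\le1$, where the sum is over all nonempty words.

Let $\Xi$ be the supremum, over words $\omega$ of all lengths $k$, of
$$
\frac{\langle\epsilon,v_k-v_{k-1}\rangle_+}{\|v_k-v_{k-1}\|\sqrt{L(\omega)}},
$$
with $0/0=0$. For $x\ge\sqrt2$, Hoeffding's inequality gives
$$
\mathbb P(\Xi>x)\le\sum_\omega e^{-x^2L(\omega)/2}\le e^{1-x^2/2}.
$$
Hence $\mathbb E\,\Xi\le3$.

**Step 2: describing one vector.** Fix $t\in T$, $\phi\in\Phi$ and $v=\Lambda_t\phi$. The function
$$
\mu(r)=\min\{\|\psi\|^2:\ \psi\in\Phi,\ \|\Lambda_t\psi-v\|\le r\}
$$
is nonincreasing and takes values in $[0,1]$. Let $\psi_k$ attain $\mu(r_k)$, and put $\beta_k=\mu(r_k)-\mu(r_{k-5})$. Then $\sum_{k\ge1}\beta_k\le5$.

Put $a_0=1$, and let $a_k$ be the least integer power of 2 that is at least $\max(\beta_k,a_{k-1}/2)$. Then $2^{-k}\le a_k\le1$ and $a_k\le2\beta_k+a_{k-1}/2$. Therefore
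$$
\sum_{k\ge1}a_k\le21.\tag{3}
$$
Let $n_k$ be the least $n$ with $\mathrm{dist}(t,T_n)\le r_k$, and choose $s_k\in T_{n_k}$ with $\|s_k-t\|\le r_k$.

We construct $v_k\in\mathcal N_k$ with $\|v-v_k\|\le4r_k$. This inequality holds for $k=0$, since $\|v\|\le A$. Suppose that it holds for $k-1$. Then
$$
\|\Lambda_{s_k}\psi_k-v_{k-1}\|\le r_k+r_k+8r_k,
$$
so $\psi_k\in\Phi_k(v_{k-1},s_k)$. The element $\chi_k$ of minimal norm in this set satisfies
$$
\|\Lambda_t\chi_k-v\|\le r_k+10r_k+8r_k\le r_{k-5}.
$$
Thus $\|\chi_k\|^2\ge\mu(r_{k-5})$. By convexity and minimality, $\langle\psi_k-\chi_k,\chi_k\rangle\ge0$, and so
$$
\|\psi_k-\chi_k\|^2\le\|\psi_k\|^2-\|\chi_k\|^2\le\beta_k\le a_k.
$$
Consequently some $v_k\in\mathcal N_k$ is within $2r_k$ of $\Lambda_{s_k}\psi_k$, and hence within $4r_k$ of $v$.

Since $v_k\to v$ and $\|v_k-v_{k-1}\|\le12r_k$,
$$
\langle\epsilon,v\rangle\le12\,\Xi\sum_{k\ge1}r_k\sum_{l\le k}\sqrt{\ell_l}=24\,\Xi\sum_{k\ge1}r_k\sqrt{\ell_k}.\tag{4}
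$$

**Step 3: the cost.** We have $\sqrt{\ell_k}\le C(2^{n_k/2}+\sqrt k)+\sqrt{\log|\mathcal N_k|}$, and $\sum_kr_k\sqrt k\le CA$. If $n_k=n\ge1$, then $r_k<\mathrm{dist}(t,T_{n-1})$. By (F1),
$$
\sum_{k\ge1}r_k2^{n_k/2}\le A+2\sum_{n\ge1}2^{n/2}\mathrm{dist}(t,T_{n-1})\le A+Cg(T).
$$

Let $\mathcal E$ be the image of the unit ball of $H$ under $\Lambda_t$. It is an ellipsoid whose semiaxes satisfy $\sum_i\sigma_i^2\le A^2$. Let $h(\xi)$ be the logarithm of its covering number at radius $\xi$. Deleting the semiaxes of length at most $\xi/2$ moves each point by at most $\xi/2$. A volume comparison at radius $\xi/2$ for the remaining ellipsoid gives
$$
h(\xi)\le\sum_{\sigma_i>\xi/2}\log\frac{6\sigma_i}{\xi}\le\frac3\xi\sum_{\sigma_i>\xi/2}\sigma_i.
$$

By the Lipschitz assumption, the set covered by $\mathcal N_k$ lies within distance $r_k$ of $\Lambda_t\chi_k+\sqrt{a_k}\,\mathcal E$. Since $\mathcal N_k$ has least cardinality,
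$$
\log|\mathcal N_k|\le h(\xi_k),\qquad \xi_k=r_k/\sqrt{a_k}.
$$
The ellipsoid in this bound is the same for every $k$. Moreover, $a_k\ge a_{k-1}/2$ implies $\xi_k\le\xi_{k-1}/\sqrt2$. Therefore
$$
\sum_k\xi_k^2h(\xi_k)\le3\sum_i\sigma_i\sum_{k:\,\xi_k<2\sigma_i}\xi_k\le21A^2.
$$
By Cauchy–Schwarz and (3),
$$
\sum_kr_k\sqrt{\log|\mathcal N_k|}\le\sum_k\sqrt{a_k}\;\xi_k\sqrt{h(\xi_k)}\le21A.
$$
The right side of (4) is thus at most $C\,\Xi\,(g(T)+A)$, uniformly in $t$ and $\phi$. Take the supremum and then the expectation. ∎

### 5.3 Proof of Theorem 2: Upper Bounds

It suffices to bound $q(\mathrm{Lip}_0\circ T)$ for finite $T$. Centering each vector in each of its $d$ coordinates changes neither $q(T)$ nor $\mathrm{Lip}\circ T$. So we assume that $T$ is centered and $0\in T$. Lemma 2(a) and Khinchin's inequality give
$$
b(T)\le2q(T),\qquad \|t\|\le3b(T)\quad(t\in T).
$$
If $q(T)=0$, then $T=\{0\}$ and there is nothing to prove. We therefore normalize $q(T)=1$. By (2), at an additive cost $C$ we may replace $T$ by a set $T'$ with
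$$
g(T')\le C_0,\qquad \|t\|\le C_0\quad(t\in T').\tag{5}
$$

**Case 1: $d=1$.** By (1), it is enough to prove the bound for $b(\mathrm{Lip}_0\circ T)$. Writing $\phi$ as the integral of its derivative, we get for all $y,e\in\mathbb R^m$
$$
\sup_{\phi\in\mathrm{Lip}_0}\sum_ie_i\phi(y_i)=\int_0^\infty\Big(\Big|\sum_{y_i>x}e_i\Big|+\Big|\sum_{y_i<-x}e_i\Big|\Big)dx.\tag{6}
$$

First consider a single $t\in T$. Let $\tau=(\log m)^{-1/4}$, and obtain $y$ by clipping the entries of $t$ to $[-\tau,\tau]$. Then $\|t-y\|_1\le\|t\|^2/\tau\le36/\tau$. Shrinking coefficients does not increase $\mathbb E|\langle\epsilon,\cdot\rangle|$. So (F4) and Lemma 2(b) give
$$
\sqrt{2/\pi}\,\|y\|\le\mathbb E|\langle\epsilon,t\rangle|+\tau\le2+C\tau.
$$
Let $y_i^+$ and $y_i^-$ be the positive and negative parts of the entries, each listed in decreasing order. By (6) and (F4),
$$
b(\mathrm{Lip}_0\circ y)\le\sqrt{2/\pi}\sum_{i\le m}(y_i^++y_i^-)\big(\sqrt i-\sqrt{i-1}\big)+2\tau.
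$$
Since $\sum_{i\le m}(\sqrt i-\sqrt{i-1})^2\le\frac14\log m+2$, Cauchy–Schwarz bounds this by $(2+C\tau)(\frac12\log m+4)^{1/2}+2\tau$. Hence
$$
b(\mathrm{Lip}_0\circ t)\le\sqrt{2\log m}+C(\log m)^{1/4}.\tag{7}
$$
By (2), the same bound holds for each $t\in T'$, with a larger $C$.

Now put $\xi=(\log m)^{-1/3}$. By Sudakov's inequality, $T'$ splits into at most $e^{C/\xi^2}$ cells, each within distance $\xi$ of one of its points. Fix a cell $P$ and such a point $s$. Let $H=L^2([-C_0,C_0],w(x)\,dx)$, where
$$
w(x)=(|x|+m^{-1/2})^{-1},\qquad W:=\int_{-C_0}^{C_0} w\le C\log m.
$$
Apply Theorem 4 on $P$ with
$$
\Phi=\{\phi'/\sqrt W:\phi\in\mathrm{Lip}_0\},\qquad \Lambda_t\zeta=\sqrt W\Big(\int_{s_i}^{t_i}\zeta(x)\,dx\Big)_{i\le m}.
$$
The Lipschitz assumption holds, and
$$
\|\Lambda_t\|_{HS}^2\le W\sum_i|t_i-s_i|\big(|t_i|+|s_i|+m^{-1/2}\big)\le C\xi\log m.
$$
We obtain
$$
b(\mathrm{Lip}_0\circ P)\le b(\mathrm{Lip}_0\circ s)+C\big(1+\sqrt{\xi\log m}\big).
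$$
By (F3), taking the union of the cells adds at most $C/\xi$. Both error terms are $O((\log m)^{1/3})$, so (7) completes this case.

**Case 2: $d\ge2$.** Smoothing Lipschitz functions and viewing them inside a Sobolev ellipsoid is a standard approach to matching [4, 15]. We use a smoothing radius that varies with the point. Let $U$ be uniform in the unit ball of $\mathbb R^d$.

**Lemma 3.** *Let $d\ge2$, $|z|\le R$ and $0<\delta\le R$. There is a vector field $G$, supported in $\{|y|\le2R\}$, with $|G(y)|\le C(\delta+|y-z|)^{1-d}$, such that for all Lipschitz $\phi$,*
$$
\mathbb E\phi(z+\delta U)-\mathbb E\phi(RU)=\int\nabla\phi\cdot G.
$$

*Proof.* For $\theta\in[0,1]$, the point $Y_\theta=(1-\theta)(z+\delta U)+\theta RU$ is uniform in a ball of radius
$$
\rho_\theta=(1-\theta)\delta+\theta R\ge\max(\delta,\theta R).
$$
Let $p_\theta$ be its density. The velocity $\partial_\theta Y_\theta$ has length at most $2R$. Integrating the derivative of $\mathbb E\phi(Y_\theta)$ gives the identity, with a field independent of $\phi$ that satisfies $|G(y)|\le2R\int_0^1p_\theta(y)\,d\theta$.

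If $p_\theta(y)\ne0$, then $|y|\le2R$ and $|y-z|\le2\rho_\theta$. With $a=\max(\delta,|y-z|/2)$, it follows that
$$
|G(y)|\le C\int_0^\infty\max(a,r)^{-d}\,dr\le Ca^{1-d}.\qquad∎
$$

Rescale the set in (5) so that $g(T')\le\sqrt m$ and $\|t\|\le\sqrt m$. We must show that $q(\mathrm{Lip}_0\circ T')\le C\kappa\sqrt m$, where $\kappa=\log m$ for $d=2$ and $\kappa=m^{1/2-1/d}$ for $d\ge3$.

For $|x|\le\sqrt m$ define
$$
R_x=\max(1,|x|),\qquad \delta_x=m^{-1/d}R_x^{1+2/d},\qquad \tilde\phi(x)=\mathbb E\phi(x+\delta_xU)-\mathbb E\phi(U).
$$
On this ball $\delta_x\le R_x$, and $x\mapsto\delta_x$ is 2-Lipschitz. So $\tilde\phi$ is 3-Lipschitz for $\phi\in\mathrm{Lip}_0$. For $t\in T'$ we have $\sum_iR_{t_i}^2\le2m$, and hence
$$
\sum_i\big|\tilde\phi(t_i)+\mathbb E\phi(U)-\phi(t_i)\big|\le\sum_i\delta_{t_i}\le2m^{1-1/d}\le C\kappa\sqrt m.
$$
Since $q$ ignores constants and $q\le2b$, it remains to bound $b(\{\tilde\phi\circ t\})$.

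Apply Lemma 3 with $R=R_x$ to the pairs $(z,\delta)=(x,\delta_x)$ and $(0,1)$, and subtract. This gives $\tilde\phi(x)=\int\nabla\phi\cdot G_x$, where $G_x$ is supported in $\{|y|\le2R_x\}$ and
$$
|G_x(y)|\le C(\delta_x+|y-x|)^{1-d}+CR_y^{1-d}.
$$
Put $p=d+2-4/d$. Let $H$ be the space of square-integrable vector fields on $\{|y|\le2\sqrt m\}$ for the measure $R_y^{-p}\,dy$. The total mass $W$ of this measure is at most $C\log m$ for $d=2$. It is at most $C$ for $d\ge3$, because then $p>d$.

The functional $\zeta\mapsto\int\zeta\cdot G_x\,dy$ on $H$ has squared norm $k(x)=\int|G_x(y)|^2R_y^p\,dy$. For $d=2$,
$$
k(x)\le CR_x^2\log(1+3R_x/\delta_x)+CR_x^2\le CR_x^2\log m.
$$
For $d\ge3$, using $R_x\le\sqrt m$,
$$
k(x)\le CR_x^p\delta_x^{2-d}+CR_x^{4-4/d}\le Cm^{1-2/d}R_x^2.
$$
In both cases $W\sum_ik(t_i)\le C\kappa^2m$. Apply Theorem 4 with
$$
\Phi=\{\nabla\phi/\sqrt W:\phi\in\mathrm{Lip}_0\},\qquad \Lambda_t\zeta=\frac{\sqrt W}3\Big(\int\zeta\cdot G_{t_i}\Big)_{i\le m}.
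$$
It gives $b(\{\tilde\phi\circ t\})\le C\kappa\sqrt m$, as required. ∎

### 5.4 Proof of Theorem 2: Lower Bounds

We use Lemma 1 with $T=\{0,t\}$. By (1), $q(T)\le\sqrt d\,\|t\|$. A coordinate function shows that $K_{m,d}\ge1$, so we may assume that $m$ is large.

**Case 1: $d=1$.** Let $t$ have entries $\pm i^{-1/2}$ for $1\le i\le m/2$. Then $\|t\|^2\le2\log m+1$, so (1) and (F4) give
$$
q(T)\le\sqrt{(\log m)/\pi}+C.
$$
By the coupling and (F4), $\mathbb E|\eta_1+\dots+\eta_i|\ge\sqrt{2i/\pi}-1-i/\sqrt m$. By (6),
$$
q(\mathrm{Lip}_0\circ t)\ge2\sum_{i<m/2}\big(i^{-1/2}-(i+1)^{-1/2}\big)\Big(\sqrt{2i/\pi}-1-\frac i{\sqrt m}\Big)\ge\sqrt{2/\pi}\,\log m-C.
$$
The ratio is at least $\sqrt{2\log m}-C$.

**Case 2: $d=2$.** Let $J$ be maximal with $\sum_{j=1}^J16^j\le m/2$. For $1\le j\le J$, take the configuration of $16^j$ points from (F5) and map it by $x\mapsto4^{-j}((1,1)+x)$. Let $t$ consist of these points, with all other entries at the origin. Then $\|t\|^2\le8J$.

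Given $\phi_1,\dots,\phi_J\in\mathrm{Lip}_0$, assign the value $4^{-j}\phi_j(x)$ to the point $4^{-j}((1,1)+x)$, and the value zero to the origin. Points of blocks $j<l$ are at distance at least $4^{-j}/\sqrt2$, and their values differ by at most $\frac54\sqrt2\,4^{-j}$. A point of block $j$ has norm at least $\sqrt2\,4^{-j}$, which bounds its value. The assignment is therefore 3-Lipschitz and extends to the plane.

Since the $\phi_j$ can be chosen separately,
$$
b(\mathrm{Lip}_0\circ t)\ge c\sum_{j=1}^J4^{-j}\sqrt{16^j\,j}\ge cJ^{3/2}.
$$
Lemma 2(c) gives $K_{m,2}\ge cJ\ge c\log m$.

**Case 3: $d\ge3$.** Put $h=1/\lceil(m/2)^{1/d}\rceil$. Let $m/2$ entries of $t$ be distinct points of the grid $\{h,2h,\dots,1\}^d$, and let the others be zero. Every assignment of values $\pm h/2$ to these grid points extends to a member of $\mathrm{Lip}_0$. Hence $b(\mathrm{Lip}_0\circ t)\ge mh/4$, while $\|t\|\le\sqrt{dm}$. Lemma 2(c) gives $K_{m,d}\ge c\,m^{1/2-1/d}$. ∎

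### 5.5 Proof of Theorem 3

**Upper bound.** By Theorem 2, it suffices to prove $K_m(\phi)\le C\sqrt{\log V}$. Center and normalize a finite class as in Sect. 5.3. Up to additive constants, the composed class is contained in $\Psi\circ T$, where $\Psi$ is a finite set of functions
$$
\phi_a(x)=\phi(a+x)-\phi(a),\qquad a\in\mathbb R.
$$
Pass to $T'$ and adjoin the origin. This preserves (5), with a larger constant.

Maurer's chain rule [13, Theorem 2], applied to the 1-Lipschitz maps $t\mapsto\phi_a\circ t$ with base point $0$, states that
$$
g(\Psi\circ T')\le Cg(T')+C\,\mathrm{diam}(T')\sup_{s\ne t\in T'}g\Big(\Big\{\frac{\phi_a\circ s-\phi_a\circ t}{\|s-t\|}:\phi_a\in\Psi\Big\}\Big).
$$
Fix $s\ne t$, and let $e=(s-t)/\|s-t\|$. The vector inside the last Gaussian average is $v(a)=(e_iD_i(a))_i$, where
$$
D_i(a)=\int_0^1\phi'\big(a+t_i+\theta(s_i-t_i)\big)\,d\theta.
$$
Each $D_i$ is bounded by 1 and has total variation at most $V$. Let $\nu_i(a)$ be its variation on $(-\infty,a]$, and put $\nu=\sum_ie_i^2\nu_i$. Then $0\le\nu\le V$ and
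$$
\|v(a)-v(a')\|^2\le2|\nu(a)-\nu(a')|.
$$
The vectors $v(a)$ thus lie in the unit ball and can be covered by $1+2V/\xi^2$ balls of radius $\xi$. Dudley's inequality bounds their Gaussian average by $C\sqrt{\log V}$. Since $q\le2b\le Cg$, the claim follows.

**Lower bound.** Let $J\ge1$ be maximal with $\sum_{j=1}^J4^j\le m/2$ and $(2J+4)2^J\le V$. If there is no such $J$, then $\min(V,m)$ is bounded and the identity function suffices. Otherwise $J\ge c\log\min(V,m)$.

Let $t$ have $4^j$ entries equal to $2^{-j}$ for each $1\le j\le J$, and zeros elsewhere. For $\sigma\in\{\pm1\}^J$, let $\psi_\sigma$ vanish outside $(0,1)$ and interpolate linearly the values $\psi_\sigma(2^{-j})=\sigma_j2^{-j}/3$. It is 1-Lipschitz and has at most $J+2$ kinks. Enumerate the sign vectors as $\sigma^l$, $0\le l<2^J$, and put
$$
\phi(x)=\sum_l\psi_{\sigma^l}(x-l),\qquad T=\{0\}\cup\{t+l\mathbf 1:0\le l<2^J\}.
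$$
Then $\phi\in\mathrm{Lip}(V)$ and $q(T)\le\|t\|=\sqrt J$. The set $\phi\circ T$ consists of zero and all the vectors $\psi_\sigma\circ t$. Khinchin's inequality gives $b(\phi\circ T)\ge J/(3\sqrt2)$. By Lemma 2(c), $K_m(\phi)\ge c\sqrt J$. ∎

## Appendix: Improving Theorem 2 of [7]

For a class $F$ with values in the unit disc, [7, Theorem 2] gives
$$
\hat R_m(\mathrm{Lip}_0\circ F)\le C\Big(\hat R_m(F)+\frac{\log m}{\sqrt m}\Big).
$$
Theorem 4 yields the optimal second term.

**Theorem 6.** *For every class $F$ with values in the unit disc of $\mathbb R^2$,*
$$
\hat R_m(\mathrm{Lip}_0\circ F)\le C\Big(\hat R_m(F)+\sqrt{\frac{\log m}{m}}\Big).
$$

*Proof.* We may assume that $F$ is finite. Let $T$ be its set of value vectors, so that $b(T)\le\frac m2\hat R_m(F)$. Apply (2) with $D$ the unit disc. Put $\delta=m^{-1/2}$ and
$$
\tilde\phi(x)=\mathbb E\phi(x+\delta U)-\mathbb E\phi(U).
$$
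Replacing $\phi\in\mathrm{Lip}_0$ by $\tilde\phi$ costs at most $m\delta+\mathbb E|\sum_i\epsilon_i|\le2\sqrt m$ in $b$.

The functions $\tilde\phi$ are 1-Lipschitz. By Lemma 3 with $R=1$, we have $\tilde\phi(x)=\int\nabla\phi\cdot G_x$ with $\int|G_x|^2\le C\log m$. The integrals are over the disc of radius 2, on which $\int|\nabla\phi|^2\le4\pi$. Theorem 4 therefore applies with $A^2\le Cm\log m$, and gives
$$
b(\mathrm{Lip}_0\circ T)\le C\big(b(T)+\sqrt{m\log m}\big).\qquad∎
$$

Both terms are necessary. Coordinate functions force the first, and by (F5) a class consisting of a single map forces the second.

As a consequence, let $P$ be a probability measure on the unit ball of a separable Hilbert space, and let $P_m$ be the empirical measure of $m$ independent draws. Consider the maps $f(x)=(\langle v_1,x\rangle,\langle v_2,x\rangle)$ with $\|v_1\|,\|v_2\|\le1$. Their class has Rademacher complexity at most $4/\sqrt m$. Symmetrization, Kantorovich duality and Theorem 6 give
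$$
\mathbb E\sup_fW_1(f_\#P_m,f_\#P)\le C\sqrt{\frac{\log m}{m}},
$$
where $W_1$ is the 1-Wasserstein distance. The bound for two-dimensional projections in [5, Sect. 2] has order $\log m/\sqrt m$. The rate above is optimal, since the uniform measure on a planar square already attains it [1].
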